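\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathrsfs,enumerate,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\f}{\frac}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\OO}{\mathscr{O}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\FG}{\mathcal{G}}
\newcommand{\CC}{\mathbf{c}}
\newcommand{\asat}{\alpha_{\mathrm{sat}}}
\newcommand{\aG}{\alpha_{\mathrm{Ga}}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\emin}{\ee_{\min}}
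\newcommand{\eone}{\ee_{\mathrm{1RSB}}}
\newcommand{\einf}{\ee_\bullet}
\newcommand{\dq}{\dot q}
\newcommand{\hq}{\hat q}
\newcommand{\dph}{\dot\varphi}
\newcommand{\hph}{\hat\varphi}
\newcommand{\dfz}{\dot{\mathfrak z}}
\newcommand{\hfz}{\hat{\mathfrak z}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\ST}{\mathsf{S}}

\title{The exact range of the 1RSB formula in random regular MAX-NAE-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Above its satisfiability threshold, the basic statistic of a random constraint satisfaction problem is its ground state energy, the least number of violated constraints per variable. For random $d$-regular $k$-\textsc{nae-sat} the cavity method gives an explicit one-step replica symmetry breaking (1RSB) formula for this energy, which is predicted to hold up to an explicit clause density $\aG$, the Gardner threshold. For large $k$, Bartha, Sun, and Zhang (2019) proved that the formula is a lower bound up to density $4^k/k$, and that it is not tight between $\aG$ and $4^k/k$. They asked whether it is tight below $\aG$.

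For all $k$ above an absolute constant, we decide whether the formula holds at every density $d/k$ above the satisfiability threshold. It is exact if and only if $d/k\le\aG$, with no window around the transition, and $\aG=(\pi/2+o_k(1))4^k/k^3$. At every larger density we bound the error of the formula from below. The bound is cubic near the transition, and has order $k^2d^{1/2}/4^k$ for all $d/k\ge2\aG$. Exactness is proved by planting a warning configuration and classifying the possible posterior laws. The lower bound on the error comes from two explicit trials in the 2RSB interpolation bound.
\end{abstract}

\maketitle

\section{Introduction}

An instance $\GG_N$ of \textbf{random regular $k$-\textsc{nae-sat}} has $N$ boolean variables, each of which appears in $d$ clauses. A clause asks that its $k$ randomly signed variables be not all equal. For large $k$, solutions cease to exist when the density $\alpha=d/k$ crosses an explicit threshold $\asat=2^{k-1}\ln2-O(1)$ \cite{DSS}. Just below $\asat$, the number and the geometry of the solutions follow the predictions of \textbf{one-step replica symmetry breaking} (1RSB) \cite{SSZ,NSS}.

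Our subject is the regime $\alpha>\asat$, and the \textbf{ground state energy} $\emin(\GG_N)$, the least number of violated clauses divided by $N$. In closely related models, moment methods locate this quantity approximately \cite{ANP}, and comparison with mean-field spin glasses gives its asymptotics as $\alpha\to\infty$ \cite{Sen,Pan18}. For several models with Poisson degrees the limit is now known to be an infimum over hierarchies of arbitrary depth, the M\'ezard--Parisi formula \cite{OAI,Pan26a,Pan26b}. That formula does not say when one level suffices. Achlioptas and Vorobyev \cite{AV} recently proved that one level locates the satisfiability threshold of random $k$-\textsc{sat} for all $k\ge3$, and left open whether it gives the energy above the threshold.

Physicists predict that the energy equals an explicit value $\eone(\alpha)$ up to the \textbf{Gardner threshold} $\aG$ \cite{MRT,KPW}. At this density the branching rate $\Lambda$ of a process called \textbf{bug proliferation} crosses one. (For the Gardner transition in a mean-field model see \cite{Zhou}.) The closest rigorous result is due to Bartha, Sun, and Zhang \cite{BSZ}. For large $k$ and $\alpha\le4^k/k$ they proved that $\liminf_N\E\emin(\GG_N)\ge\eone(\alpha)$, that the inequality is strict beyond $\aG$, and that $\aG\asymp4^k/k^3$. They posed equality up to $\aG$ as an open question. We answer that question, remove the restriction $\alpha\le4^k/k$, and make the strict inequality quantitative.

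\begin{thm}\label{t:main}
There are absolute constants $k_0$ and $c>0$ such that the following holds for all $k\ge k_0$ and all integers $d$ with $\alpha=d/k>\asat$.
\begin{enumerate}[\upshape(a)]
\item If $\alpha\le\aG$, or equivalently $\Lambda\le1$, then $\emin(\GG_N)\to\eone(\alpha)$ in probability and in mean.
\item If $\alpha>\aG$, or equivalently $\Lambda>1$, then
\beq\label{e:gap}
\liminf_{N\to\infty}\E\emin(\GG_N)-\eone(\alpha)\ge\f{c\,(\Lambda-1)^3}{\Lambda\,d^{1/2}}>0\,.
\eeq
\end{enumerate}
Moreover $\aG=(\pi/2+o_k(1))4^k/k^3$. The quantities $\eone$, $\Lambda$, $\aG$ are defined in \S\ref{ss:formula} and \S\ref{ss:gardner}.
\end{thm}

Near the transition, consecutive degrees change $\Lambda$ by only about $k^2/4^k$. The theorem thus identifies the last degree at which the formula is correct. For all $\alpha\ge2\aG$ the right side of \eqref{e:gap} has order $k^2d^{1/2}/4^k$, so the error persists on the mean-field scale $d^{1/2}$. We do not prove a matching upper bound in \eqref{e:gap}. Like the theorem of \cite{BSZ}, part (b) concerns the explicit value $\eone$, and does not identify the type of replica symmetry breaking beyond $\aG$.

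\begin{dfn}[random regular \textsc{nae-sat}]
Suppose $\alpha N$ is an integer. Give $d$ half-edges to each of $N$ variables and $k$ slots to each of $\alpha N$ clauses, and match half-edges to slots uniformly at random. Each resulting edge $e$ joins a variable $v(e)$ to a clause $a(e)$, and carries an independent uniform literal $L_e\in\{\pm1\}$. We write $\delta v$ and $\delta a$ for the sets of incident edges. An assignment $\sigma\in\{\pm1\}^N$ \textbf{violates} $a$ if the values $L_e\sigma_{v(e)}$, $e\in\delta a$, are all equal. For any set $G$ of clauses, $\HH_G(\sigma)$ is the number of violated ones. We put $\emin(\GG_N)=N^{-1}\min\HH_{\GG_N}$ and $\einf=\liminf_N\E\emin(\GG_N)$.
\end{dfn}

Throughout, $k$ is large. The constants in $O(\cdot)$, $\Omega(\cdot)$, $\asymp$ are absolute, while $\tilde O(\cdot)$ also hides a fixed power of $k$. The symbol $o(1)$, and ``whp'' (with high probability), refer to $N\to\infty$. We write $H$ for Shannon entropy and set $n=d-1$.

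\subsection{Explicit 1RSB prediction}\label{ss:formula}
A \textbf{warning} is an element of $\{-1,0,1\}$. Let $\mathsf a(s_1,\dots,s_j)$ be the common value of its arguments if they agree, and zero otherwise. A warning configuration puts on each edge a variable-to-clause warning $s_e$ and a clause-to-variable warning $u_e$, subject to the \textbf{warning propagation} equations
\beq\label{e:wp}
s_e=\sgn h_e\,,\quad h_e=\sum_{g\in\delta v(e)\setminus e}u_g\,,\qquad
u_e=-L_e\,\mathsf a\big(L_gs_g:g\in\delta a(e)\setminus e\big)\,.
\eeq
The field at $v$ is $h_v=\sum_{e\in\delta v}u_e$, and $v$ is \textbf{free} if $h_v=0$. The penalty of a clause is $\hph=|\mathsf a(L_1s_1,\dots,L_ks_k)|$. The penalty of a tuple $u$ of warnings entering a variable is $\dph(u)=\min\{\ell_+,\ell_-\}$, where $\ell_\pm$ counts the entries equal to $\pm1$.

Given $0<x<1$ and $y>0$, put
\[
\rho=\f{1-x}2\,,\quad w=2\rho^{k-1}\,,\quad\eta=e^{-y/2}\,,\quad\zeta=1-w+w\eta\,,\quad\omega=\f{w\eta}{\zeta}\,.
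\]
Let $\dq$, $\hq$, $\tilde q$ be the symmetric laws on warnings which give mass $x$, $1-w$, $1-\omega$ to zero. Let $X_j$ be a sum of $j$ independent $\tilde q$-steps, and $Z_j=\E\eta^{-|X_j|}$. For a tuple of length $j$ with sum $h$ we have $2\dph(u)=\sum|u_i|-|h|$, and so
\beq\label{e:tilt}
e^{-y\dph(u)}\prod_i\hq(u_i)=\zeta^j\eta^{-|h|}\prod_i\tilde q(u_i)\,.
\eeq
The 1RSB functional is
\[
F(x,y)=\ln\dfz-(d-\alpha)\ln\hfz\,,\qquad\dfz=\zeta^dZ_d\,,\quad\hfz=1-2\rho^k(1-e^{-y})\,.
\]
The survey propagation equation and the condition of zero complexity are
\beq\label{e:sp}
x=\f{\P(X_n=0)}{Z_n}\,,\qquad F-y\,\partial_yF=0\,.
\eeq
At the solution specified below we define $\eone(\alpha)=-\partial_yF=-F/y$. Let $\CC=\alpha/(2^{k-1}\ln2)$.

\begin{ppn}[{\cite[Propositions 1.7 and 1.8, Lemma 2.13]{BSZ}}]\label{p:bsz}
Let $\gamma=2\CC(1-\eta)^2$ and $\Gamma=\CC(1-(1+y)e^{-y})$, so that $\Gamma\le\gamma\le2\Gamma$. For $\asat<\alpha\le4^k/k$ the equations \eqref{e:sp} have a unique solution with $x\le k^{-2}$ and $\gamma\asymp1$. It satisfies
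\[
\Gamma=1+O(e^{-\Omega(k)})\,,\quad
x\asymp\f{2^{-k\gamma/2}}{\max\{\CC k\eta,1\}^{1/2}}\,,\quad
y\,\eone=\CC ye^{-y}\ln2+O(e^{-\Omega(k)})\,.
\]
\end{ppn}

\subsection{Explicit Gardner threshold}\label{ss:gardner}
The branching rate of bugs is
\beq\label{e:Lambda}
\Lambda=\f{\kappa(p_0+p_1)}{Z_n}\,,\qquad\kappa=\f{n(k-1)\rho^{k-2}}{\zeta}\,,\quad p_j=\P(X_{n-1}=j)\,,
\eeq
evaluated at the solution of \eqref{e:sp}. By \eqref{e:tilt}, this is $(d-1)(k-1)$ times the stability eigenvalue of \cite[\S3.2]{BSZ}. The next proposition continues the solution to all degrees, and shows that $\Lambda$ crosses one only once.

\begin{ppn}[proved in \S\ref{ss:asymp}]\label{p:gardner}
For $d\ge4^k/k^3$ the equations \eqref{e:sp} have a unique solution with $|\ln(xd^{1/2})|\le\ln k$ and $|\ln(\CC y^2/2)|\le k^{-2}$. For $d\le4^k$ it is the solution of Proposition~\ref{p:bsz}. It satisfies $x\asymp d^{-1/2}$ and
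\[
\Lambda=\Big(1+\tilde O(2^{-k/2})\Big)\bigg(\f{2dk^2}{\pi4^k}\bigg)^{1/2}\,,
\]
and $\Lambda$ is strictly increasing in $d$ on this range. For $k\asat<d<4^k/k^3$ we have $\Lambda<1$.
\end{ppn}

We let $\aG$ be the largest $d/k$ for which $\Lambda\le1$. (The range of strict inequality printed in \cite[Theorem 1.1]{BSZ} includes $\aG$, but the proof there uses $\Lambda>1$.) The walk $X_j$ is symmetric and unimodal, so $p_1\le p_0\asymp\P(X_n=0)$. The two propositions therefore give, for all $\alpha>\asat$,
\beq\label{e:orders}
w\asymp2^{-k},\quad dw\asymp k\CC,\quad\kappa\asymp k^2\CC,\quad\min\{y,1\}\asymp\CC^{-1/2},\quad x=O\big((2^k\CC)^{-1/2}\big),\quad\Lambda\asymp\kappa x\,.
\eeq

\subsection{Interpolation bound}
A \textbf{survey} is a probability measure on warnings. Fix a law on surveys which is invariant under the change of sign. Give each input of a clause an independent survey with this law, and let $\langle\cdot\rangle$ average over independent inputs drawn from their surveys.

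\begin{ppn}[{\cite[Proposition 1.10]{BSZ}}, based on \cite{SSZ}]\label{p:interp}
Let $u_1,\dots,u_d$ be the outputs \eqref{e:wp} of $d$ clauses with $k-1$ inputs each. For all $d$ and all $0<y\le z$,
\[
-y\,\einf\le\ln\WW-(d-\alpha)\ln\FG\,,\qquad
\WW=\E\Big[\big\langle e^{-z\dph(u_1,\dots,u_d)}\big\rangle^{y/z}\Big]\,,\quad
\FG=\E\Big[\big\langle e^{-z\hph}\big\rangle^{y/z}\Big]\,.
\]
\end{ppn}

The surveys $\delta_s$ with $s\sim\dq$ give $\WW=\dfz$ and $\FG=\hfz$, hence $\einf\ge\eone$. The perturbation of \cite{BSZ} moves all surveys slightly and keeps $z$ near $y$. To prove Theorem~\ref{t:main}(b) we instead move a few surveys a long way, and take $z$ much larger than $y$. Near $\aG$ we send $z\to\infty$, which amounts to allowing warnings $\pm1/2$. Fractional fields of this kind go back to the physics literature \cite{MZ}. Far from $\aG$ we insert a second level close to full overlap, in the spirit of \cite{ACZ}.

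\subsection{Planted warning configurations}
For Theorem~\ref{t:main}(a) we sample an instance together with a warning configuration. We show that this instance has an assignment of energy near $\eone$, and that it is close enough to a uniformly random instance. Planting as a proof device goes back to \cite{AC}. The closest precedent is \cite{AV}, which plants warning configurations of zero energy for $k$-\textsc{sat}, completes them by the pure literal rule \cite{BFU}, and studies a recursion for posterior laws. Our proof shares that outline. We also use the pinning lemma \cite{Mon,CKPZ}, and cavities left by deleted clauses as in \cite{CHL}.

At positive energy three further things can go wrong. A changed warning may propagate forever, the constraints among free variables may be unsatisfiable, and the posterior may retain entropy near the planted configuration. We show that all three are governed by the same number $\Lambda$. For the last two, a linear analysis does not reach the threshold. The main estimate, Lemma~\ref{l:saturation}, says that when several bugs meet at a variable they lose a constant fraction of their effect, and that this loss outweighs every other nonlinear term.

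\subsection*{Organization of paper}
Section~\ref{s:tree} contains the estimates on the tree. Section~\ref{s:planted} transfers them to the planted model and proves Theorem~\ref{t:main}(a). Section~\ref{s:beyond}, which does not depend on those two sections, proves Theorem~\ref{t:main}(b) and Proposition~\ref{p:gardner}.

\section{Tree recursions and stability}\label{s:tree}

In this section and the next we assume $\alpha\le\aG$, so that $\Lambda\le1$ and $d\le2\cdot4^k/k^2$. In \S\ref{ss:field} we define the warning field and show that bugs die out. In \S\ref{ss:sat} we prove the nonlinear estimate. We apply it to the free variables in \S\ref{ss:free}, and to noisy observations in \S\ref{ss:channel}.

\subsection{The warning field}\label{ss:field}
The \textbf{type} of an edge is $\tau_e=(s_e,u_e)$. Define probability measures
\[
\dot\nu(u_{1:d})=\f{e^{-y\dph}}{\dfz}\prod_i\hq(u_i)\,,\quad
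\hat\nu(L_{1:k},s_{1:k})=\f{e^{-y\hph}}{2^k\hfz}\prod_i\dq(s_i)\,,\quad
\bar\nu(s,u)=\f{e^{-y\Ind{su=-1}}}{\hfz}\dq(s)\hq(u)\,.
\]
By \eqref{e:wp}, a sample from $\dot\nu$ or $\hat\nu$ determines the types of all incident edges. We have
\beq\label{e:split}
\dph(u_{1:d})=\dph(u_{2:d})+\Ind{s_1u_1=-1}\,,\qquad\hph=\Ind{s_1u_1=-1}\,.
\eeq
With \eqref{e:sp}, this shows that each type has law $\bar\nu$ under both measures. Hence they define a Markov field on the $(d,k)$-regular tree, which we call the \textbf{warning field}. Writing out the derivative of $F$ and the three entropies gives
\beq\label{e:bethe}
\eone=\dot\nu(\dph)-(d-\alpha)\hat\nu(\hph)\,,\qquad
H(\dot\nu)+\alpha\big(H(\hat\nu)-k\ln2\big)-dH(\bar\nu)=F+y\,\eone=0\,.
\eeq

Consider the subtree on the variable side of an edge of type $(s,u)$, and call a warning \textbf{upward} if it points toward that edge. By \eqref{e:split}, the law of the literals and upward warnings depends only on $s$. If we take $s\sim\dq$ we obtain the \textbf{cavity law}, which has the following recursive description. A clause has uniform literals and $k-1$ independent subtrees with the cavity law, so its output has law $\hq$. A variable has $n$ independent such clauses, reweighted by $e^{-y\dph(u_{1:n})}$.

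Let $\tP$ be the law under which the $n$ clauses are instead independent, each reweighted by $\eta^{|u_i|}/\zeta$. By \eqref{e:tilt}, the cavity law has density $\eta^{-|h|}/Z_n$ with respect to $\tP$, where $h=u_1+\dots+u_n$.

\begin{lem}\label{l:extinct}
Sample the literals and upward warnings given $s$, and compute the downward warnings from the root value $u$ by \eqref{e:wp}. The probability that the types at depth $R$ depend on $u$ tends to zero as $R\to\infty$.
\end{lem}

\begin{proof}
It suffices to compare $u=0$ with $u=\pm1$. Every discrepancy between the two computations is then a pair $\{0,\iota\}$ with $\iota=\pm1$. Call a variable infected if it receives such a pair, and give it the label $\iota s$, where $s$ is its upward warning. The infected variables form a multitype Galton--Watson process.

By symmetry take $\iota=1$, and consider a child clause $i$ with all literals $1$ and a child $v'$ of that clause. Then $v'$ is infected in just two cases: $h-u_i=0$ and the other $k-2$ children send $1$, or $h-u_i=-1$ and they send $-1$. If $v'$ has label $-1$, then $u_i=-1$ in the first case and $u_i=1$ in the second. Otherwise $u_i=0$. In particular $h\le0$, so label $1$ has no offspring. By \eqref{e:tilt}, the mean matrix on the labels $0,-1$ is
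\[
\f{\kappa}{Z_n}\begin{pmatrix}p_0&p_1\eta\rho/x\\p_1x/(\eta\rho)&p_0\end{pmatrix}\,.
\]
Its entries are positive and its spectral radius is $\Lambda\le1$. An individual with label $0$ is childless with positive probability, so the process is nonsingular, and it dies out almost surely.
\end{proof}

\subsection{Saturation of bugs}\label{ss:sat}

\begin{lem}\label{l:saturation}
Suppose $\CC\ge k^2$ and $0<D\le k^{-3}$. Under $\tP$ let $(u_i,\xi_i)_{i\le n}$ be i.i.d.\ pairs of integers, with law invariant under negation and $u_i\sim\tilde q$. Let $J=\#\{i:\xi_i\ne0\}$, and assume $t=\tE J\le\kappa De^{O(kD)}$. Let $g=g(\xi)\ge0$ vanish when $J=0$, and assume
\beq\label{e:g}
\tE(g\,|\,J=j)\le\Big(\tfrac34j+\tfrac14\Ind{j=1}\Big)e^{O(D+y^2(j-1))}\quad\text{for }j\ge1\,.
\eeq
Then $\mathcal M=\max_m\tP(h\in\{m,m+1\}\,|\,\xi)$ satisfies
$Z_n^{-1}\tE[\mathcal Mg]\le D\exp\{-\Omega(\min\{\kappa D,1\})\}$.
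\end{lem}

\begin{proof}
By \eqref{e:orders} we have $t=O(n\omega/k^2)$, and both $\omega$ and $1/(n\omega)$ are $O(y^2)$. Given $\xi$, the steps with $\xi_i=0$ are i.i.d.\ and symmetric, and are nonzero with a probability $\omega'\in[\omega-t/n,2\omega]$. Their sum is symmetric, unimodal, and independent of the other steps. With $\beta=1-\cos\phi$, Fourier inversion gives for $J\ge1$
\[
\mathcal M\le\int_{-\pi}^\pi(2-\beta)(1-\omega'\beta)^{n-J}\f{d\phi}{2\pi}
\le e^{3\omega(J-1)}\int_{-\pi}^\pi(2-\beta)(1-\omega\beta)^{n-1}e^{2t\beta}\f{d\phi}{2\pi}\,.
\]
Without the factor $e^{2t\beta}$, the last integral equals $p_0+p_1\asymp(n\omega)^{-1/2}$. That factor adds at most $O(t)\int\phi^2e^{-\Omega(n\omega\phi^2)}d\phi=O(t(n\omega)^{-3/2})$. Hence $\mathcal M\le(p_0+p_1)e^{O(y^2(t+J-1))}$.

Let $J'\sim\mathrm{Bin}(n-1,t/n)$. By \eqref{e:g} and size-biasing,
\[
\f{\tE[\mathcal Mg]}{p_0+p_1}\le te^{O(D+y^2t)}\Big(\tfrac34\E e^{O(y^2J')}+\tfrac14\P(J'=0)\Big)
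\le te^{O(D+y^2t)}\Big(\tfrac34+\tfrac14e^{-t/2}\Big)\,.
\]
The last expression increases with $t$, and $y^2\kappa\asymp k^2$. Therefore
\[
Z_n^{-1}\tE[\mathcal Mg]\le\Lambda De^{O(k^2D)}\Big(\tfrac34+\tfrac14e^{-\kappa D/2}\Big)\,.
\]
Now $\Lambda\le1$, and $k^2D=O(1/k)\min\{\kappa D,1\}$ because $\kappa=\Omega(k^4)$. The claim follows.
\end{proof}

\subsection{Assignment of the free variables}\label{ss:free}
Given a warning configuration, set $\sigma_v=\sgn h_v$ whenever $h_v\ne0$. On the free variables we impose a family $\Phi_0$ of disjunctions. We describe the contribution of a clause with all literals $1$; in general, multiply the spin and warnings on each edge by its literal. Here $\iota=\pm1$.
\begin{enumerate}[(i)]
\item If at least two of the $s_e$ are zero, and the others (at least one) equal $-\iota$, then some variable with $s_e=0$ must take the value $\iota$.
\item If all $s_e=\iota$, then among any two variables with $h_e=\iota$ at least one must take the value $\iota$.
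\item If all $s_e=0$, then one of the slots $1,2,3$ must take the value $1$, and one of $4,5,6$ the value $-1$.
\end{enumerate}
All variables in these disjunctions are free. If the disjunctions of a clause $a$ hold, then
\beq\label{e:charge}
\Ind{\sigma\text{ violates }a}\le\#\{e\in\delta a:u_e=-\sigma_{v(e)}\}-(k-1)\hph_a\,.
\eeq
Indeed, in case (ii) at most one variable equals $-\iota$, and both sides are one minus the number of such variables. Otherwise $\hph_a=0$, so $s_eu_e\ge0$, and $\sigma_{v(e)}=s_e$ whenever $s_e\ne0$. If both signs occur among the $s_e$, the clause is satisfied. If only one $s_e$ is zero and the rest agree, then $\sigma_{v(e)}=u_e$ satisfies it. The remaining cases are (i) and (iii).

The pure literal rule defines $\Phi_{r+1}$ as the set of disjunctions in $\Phi_r$ all of whose terms occur negated somewhere in $\Phi_r$. Setting the pure variables round by round satisfies all of $\Phi_0\setminus\Phi_r$.

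\begin{ppn}\label{p:pure}
In the warning field, the probability that a given clause contributes to $\Phi_r$ tends to zero as $r\to\infty$.
\end{ppn}

\begin{proof}
We define an upward \textbf{demand} $\xi^r\in\{-1,0,1\}$ for each clause. Say that a variable is $r$-blocked against $\iota$ if $r=0$, or if one of its child clauses has $\xi^{r-1}=-\iota$. A clause with all literals $1$ has $\xi^r=\iota$ in the following cases, and otherwise $\xi^r=0$:
\begin{enumerate}[(i)]
\item its children send $0$ or $-\iota$, both values occur, and all children sending $0$ are $r$-blocked against $\iota$;
\item its children all send $\iota$, and some child with $h_e=\iota$ is $r$-blocked against $\iota$;
\item its children all send $0$, the parent's slot is in the triple assigned to $\iota$, and the other two members of that triple are $r$-blocked against $\iota$.
\end{enumerate}
No clause asks for both values of one variable. By induction on $r$, if a clause contributes to $\Phi_r$ a disjunction with the term ``the parent equals $\iota$,'' then $\xi^r=\iota$.

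Under the cavity law, let $A_r/2$ and $B_r/2$ be the probabilities that the root is $r$-blocked against $1$ and has $h=0$ and $h=1$ respectively. Then
\[
D_r:=A_r+\eta B_r=2Z_n^{-1}\,\tP\big(h\in\{0,1\},\text{ the root is $r$-blocked against }1\big)\,,
\]
so $D_0\le4x\le k^{-3}$. For a clause with independent subtrees,
\begin{align*}
\P(\xi^r\ne0,u=0)&\le2\big[(\rho+A_r/2)^{k-1}-\rho^{k-1}\big]+A_r^2x^{k-3}\le(k-1)\rho^{k-2}A_re^{O(kA_r)}\,,\\
\P(\xi^r\ne0,u\ne0)&=2\big[\rho^{k-1}-(\rho-B_r/2)^{k-1}\big]\le(k-1)\rho^{k-2}B_r\,.
\end{align*}
Thus $t=n\tP(\xi^r\ne0)\le\kappa D_re^{O(kD_r)}$. If $\CC<k^2$, then $\Lambda=e^{-\Omega(k)}$ by \eqref{e:orders}. Since $\xi^r=-1$ implies $u\in\{0,1\}$, a union bound gives $D_{r+1}\le t(p_0+p_1)/Z_n\le D_r/2$.

If $\CC\ge k^2$, apply Lemma~\ref{l:saturation} with $g=2\cdot\Ind{\xi_i^r=-1\text{ for some }i}$. Here $\tE(g\,|\,J=j)=2(1-2^{-j})$, which satisfies \eqref{e:g}. We obtain $D_{r+1}\le D_r\exp\{-\Omega(\min\{\kappa D_r,1\})\}$.

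In both cases $D_r\to0$, so $\P(\xi^r\ne0)\to0$. In the warning field, the law of a clause with $k-1$ of its subtrees has density at most $1/\hfz$ with respect to the law used here. Summing over the $k$ choices of parent finishes the proof.
\end{proof}

\subsection{Contraction of channels}\label{ss:channel}
Let $K$ be a channel which takes a warning $s$ to an observation $Y$. The channel $\TT K$ takes $s$ to be the upward warning of a variable. It outputs the literals of the $n$ child clauses, together with independent $K$-observations of the $n(k-1)$ upward warnings entering them. For $s\sim\dq$ let $\mathsf q(K)=\E[\E(s\,|\,Y)^2]$. Write $K\preceq K'$ if the output of $K$ can be simulated from that of $K'$.

\begin{ppn}\label{p:channel}
\textup{(a)} If $K\preceq\TT K$ and $\mathsf q(K)\le k^{-4}$, then $Y$ is independent of $s$.

\textup{(b)} If $\TT K\preceq K$ and $\mathsf q(K)\ge1-k^{-4}$, then $Y$ determines $s$.
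\end{ppn}

\begin{proof}[Proof of \textup{(a)}]
Let $V=V(K)=\f12\sum_\pm\Var\P(s=\pm1\,|\,Y)$, so that $V\le\mathsf q(K)+x\le1/k$. Run the $n$ clauses independently, without reweighting, and let $\hat\mu_i$ be the posterior law of $u_i$. Each $\hat\mu_i(\pm1)$ is a product of $k-1$ independent factors with mean $\rho$ and variance $V$. Its variance is therefore
\[
\hat V=(\rho^2+V)^{k-1}-\rho^{2(k-1)}=O(k4^{-k}V)\,,
\]
and all entries of the covariance matrix $\Sigma$ of $\hat\mu_i$ are at most $4\hat V$ in absolute value. Put $z_j=\zeta^jZ_j$ and
\[
R_s=\f1{z_n}\sum_ue^{-y\dph(u)}\Ind{\sgn h=s}\prod_{i\le n}\hat\mu_i(u_i)\,,\qquad R=R_{-1}+R_0+R_1\,.
\]
Then $\E R_s=\dq(s)$. The output of $\TT K$ has density $R$, and its posterior is $R_s/R$.

To compute $\E R_s^2$, expand $\prod_i[\hq(u_i)\hq(u_i')+\Sigma(u_i,u_i')]$. Deleting arguments cannot increase $\dph$, and $z_n\ge(1-w)^jz_{n-j}$. So a term with $j$ specified factors $\Sigma$ contributes at most $(36\hat V)^j(z_{n-j}/z_n)^2\le(37\hat V)^j$. Since $n\hat V=O(V/k)$, we get $\Var R_s=O(V/k)$. Splitting according to whether $R\ge1/2$ gives
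\[
\E\big[R(R_{\pm1}/R-\rho)^2\big]\le2\E(R_{\pm1}-\rho R)^2+2\E(R-1)^2=O(V/k)\,.
\]
Thus $V\le V(\TT K)=O(V/k)$, and $V=0$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
We estimate $s$ with the loss
\[
\mathcal L(s,s')=\begin{cases}\Ind{s\ne s'}&\text{if }\CC<k^2,\\\Ind{s\ne s'}(|s'|+\eta|s|)&\text{if }\CC\ge k^2.\end{cases}
\]
Let $s'(Y)$ be an optimal estimator and $D$ its risk. The estimator $\sgn\E(s\,|\,Y)$ errs with probability at most $1-\mathsf q(K)$, so $D\le k^{-3}$. Suppose $D>0$. Given the output of $\TT K$, apply $s'$ to each observation and then apply \eqref{e:wp}. This gives estimates $u_i'$ of $u_i$, with sum $h'$. We show that $\sgn h'$ has risk $D'<D$, which contradicts $\TT K\preceq K$.

Let $A=\P(s'\ne0,s'\ne s)$ and $B=\P(s\ne0,s'\ne s)$. The literals symmetrize the pairs $(s,s')$. So, before reweighting, the law of $(u,u')$ is invariant under negation, and
\beq\label{e:clausebug}
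\begin{aligned}
\P(u'\ne0,u'\ne u)&=2\big[(\rho-\tfrac B2+\tfrac A2)^{k-1}-(\rho-\tfrac B2)^{k-1}\big]\le(k-1)\rho^{k-2}Ae^{O(kA)}\,,\\
\P(u\ne0,u'\ne u)&=2\big[\rho^{k-1}-(\rho-\tfrac B2)^{k-1}\big]\le(k-1)\rho^{k-2}B\,.
\end{aligned}
\eeq

\noindent\emph{The case $\CC<k^2$.} Here $\beta=\P(u\ne u')=O(kwD)$. Put $\vartheta=\min\{y,1\}/2$ and $b(u)=e^{-y\Ind{u=-1}}$. An error requires some $u_i\ne u_i'$ and, up to symmetry, $h\ge0\ge h'$. On this event $e^{-y\dph}\le\prod_ib(u_i)e^{-\vartheta u_i'}$. Also $z_n\ge(\E b(u))^n$. Hence
\[
D'\le O(n\beta)\bigg(\f{\E[b(u)e^{-\vartheta u'}]}{\E b(u)}\bigg)^{n-1}\,.
\]
Since $b=1+O(\vartheta)$ and $\E(u-u')=0$, we have
\[
\E\big[b(u)(e^{-\vartheta u'}-1)\big]=-\f w2(1-e^{-\vartheta})(1-e^{\vartheta-y})+O(\vartheta^2\beta)\le-\Omega(w\vartheta^2)\,.
\]
By \eqref{e:orders}, $nw\vartheta^2\asymp k$ and $n\beta=O(k^4D)$. So $D'\le e^{-\Omega(k)}D$.\smallskip

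\noindent\emph{The case $\CC\ge k^2$.} Now $D=A+\eta B$. Let $\xi_i=u_i'-u_i$ and $\Delta=h'-h$. By \eqref{e:clausebug} we have $n\tP(\xi_1\ne0)\le\kappa De^{O(kD)}$. For $\Delta>0$ one checks the identity
\[
\eta^{-|h|}\mathcal L\big(\sgn h,\sgn(h+\Delta)\big)=\sum_{i=0}^{\Delta-1}\eta^{-i}\,\Ind{h\in\{-i-1,-i\}}\,,
\]
and the case $\Delta<0$ is symmetric. So $D'\le Z_n^{-1}\tE[\mathcal Mg]$ with $g=\sum_{0\le i<|\Delta|}\eta^{-i}$.

It remains to verify \eqref{e:g}. The event $|\xi_1|=2$ requires all $k-1$ inputs to be reversed, so it has probability at most $2(B/2)^{k-1}$ before reweighting. Comparing with the second line of \eqref{e:clausebug} gives $\tP(|\xi_1|=2\,|\,\xi_1\ne0)=O(D)$. This proves \eqref{e:g} for $j=1$. Given $J=j\ge2$, the variable $\Delta$ is a sum of $j$ independent symmetric terms of size at most two. By the Cauchy--Schwarz and Jensen inequalities, the conditional mean of $g\le|\Delta|e^{y|\Delta|/2}$ is at most
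\[
(\E\Delta^2)^{1/2}\big(\E e^{10y|\Delta|}\big)^{1/20}\le j^{1/2}e^{O(D)}\,2^{1/20}e^{10y^2j}\,.
\]
Finally $2^{1/20}j^{1/2}\le3j/4$ for $j\ge2$. Lemma~\ref{l:saturation} now gives $D'<D$.
\end{proof}

\section{Planted model and 1RSB value}\label{s:planted}

We define the planted model in \S\ref{ss:planted}, and show that it has low energy and an overlap gap. In \S\ref{ss:posterior} we show that its posterior marginals solve a fixed point equation. The proof of Theorem~\ref{t:main}(a) is in \S\ref{ss:proofa}. We abbreviate $\ee=\eone$, and fix $\epsilon>0$ which is small depending on $k$ and $d$.

\subsection{Energy and overlap gap}\label{ss:planted}
Give the variables independent states $\theta_v\sim\dot\nu$. These assign a type to each half-edge. Sample a sequence of independent clauses from $\hat\nu$, and attach each slot in turn to a uniformly random unused half-edge of the same type. Let $G$ be the set of the first $m$ clauses, where $m$ is Poisson with mean $\bar m=(1-\epsilon)\alpha N$. The set $G$ records literals and half-edges, but not warnings. With probability $o(1)$ some type is exhausted. In that case we record a special symbol, and this event plays no further role.

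Write $\P^*$ for the law of $(\theta,G)$, and $\P_0$ for the law of the set of the first $m$ clauses of $\GG_N$. Suppose $n_\tau$ half-edges have type $\tau$, of which $m_\tau$ are used. With $(\cdot)_j$ the falling factorial,
\beq\label{e:density}
\P^*(\theta,G)=e^{-\bar m}\bar m^m\,\f{\prod_v\dot\nu(\theta_v)\prod_{a\in G}\hat\nu(a)}{\prod_\tau(n_\tau)_{m_\tau}}\,,\qquad
\P_0(G)=e^{-\bar m}\bar m^m\,\f{2^{-km}}{(Nd)_{km}}\,,
\eeq
where $\hat\nu(a)$ is the probability of the literals and types of $a$. Whp $n_\tau=(1+o(1))Nd\bar\nu(\tau)$ and $m_\tau=(1-\epsilon+o(1))n_\tau$. This is a configuration model with finitely many types. By the usual exploration from one and from two vertices, its empirical neighborhood law converges in probability. The limit is the warning field with each clause deleted independently with probability $\epsilon$.

Let $\sigma(\theta,G)$ minimize $\HH_G$ among the assignments with $\sigma_vh_v\ge0$ for all $v$, with ties broken by a fixed rule.

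\begin{lem}\label{l:planted}
The following hold whp under $\P^*$, with $\sigma=\sigma(\theta,G)$.
\begin{enumerate}[\upshape(a)]
\item $\P^*(\theta,G)\le\P_0(G)$.
\item $\HH_G(\sigma)\le N(\ee+\epsilon d)$.
\item No $\sigma'$ with $\HH_G(\sigma')\le N(\ee+\epsilon d)$ has $k^{-5}\le|\sigma\cdot\sigma'|/N\le1-k^{-5}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{e:density} and Stirling's formula, $N^{-1}\ln(\P^*(\theta,G)/\P_0(G))$ converges in probability to
\[
-H(\dot\nu)-(1-\epsilon)\big[\alpha(H(\hat\nu)-k\ln2)-dH(\bar\nu)\big]\,.
\]
By \eqref{e:bethe} this equals $-\epsilon H(\dot\nu)<0$.

(b) Run $r$ rounds of the pure literal rule. Deleting clauses can only shrink $\Phi_r$. By Proposition~\ref{p:pure} and local convergence, \eqref{e:charge} holds for all but a fraction of the clauses that vanishes as $r\to\infty$. At the other clauses it fails by at most $k$. Since $\sigma_vh_v\ge0$, we have $\#\{e\in\delta v:u_e=-\sigma_v\}=\dph(\theta_v)$. Summing \eqref{e:charge} gives
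\[
\HH_G(\sigma)/N\le\dot\nu(\dph)-(1-\epsilon)(d-\alpha)\hat\nu(\hph)+o(1)\le\ee+\epsilon d\,.
\]

(c) \emph{Counting warning configurations.} Let $W=\{v:|h_v|\le1\}$. Let $U$ be the set of used half-edges $e$ with $u_e\ne0$ and $v(e)\in W$, such that another slot of $a(e)$ is also attached to $W$. Then $\theta$ is determined by $G$, $\sigma$, $W$, $U$, and the values of $u_e$ on $U$ and on the unused half-edges. Indeed, $s_e=\sigma_{v(e)}$ outside $W$. This determines all remaining $u_e$ at $W$, hence all $s_e$, hence all $u_e$.

Under the cavity law, for $j\ge0$, the ratio $\P(h=j+1)/\P(h=j)$ is at most $1/\eta$ by unimodality. It is also $O(dw)$, as one sees by changing one warning from $1$ to $0$. By \eqref{e:orders} one of these bounds is $O(k)$, so $\P(|h|\le2)=\tilde O(x)$. If $u_e\ne0$, then the other warnings entering $a(e)$ are nonzero, and $s_e=0$ has conditional probability at most $2x$. By the Markov property, whp
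\[
|W|/N=\tilde O(x)=e^{-\Omega(k)}\,,\qquad|U|/N=\tilde O(dwx^2)=e^{-\Omega(k)}\,.
\]
Restrict to outcomes that satisfy these bounds, (a), (b), and $m\ge(1-2\epsilon)\alpha N$. As $\ln d=O(k)$ and $\epsilon$ is small, each pair $(G,\sigma)$ then arises from at most $\exp\{Ne^{-\Omega(k)}\}$ states $\theta$. By (a), it now suffices to bound by $\exp\{-\Omega(N/k^{10})\}$ the expected number of pairs $\sigma,\sigma'$ in $\GG_N$ with the stated overlap and with energies at most $N(\ee+2\epsilon d)$.

\emph{Counting pairs.} By symmetry let the Hamming distance be $\delta N$ with $\delta\le1/2$, and put $r=\delta^k+(1-\delta)^k$. The slots at which $\sigma,\sigma'$ disagree are independent Bernoulli$(\delta)$ variables conditioned on their sum, an event of probability at least $1/(Nd+1)$. By Markov's inequality applied to $e^{-t(\HH(\sigma)+\HH(\sigma'))}$, the exponential rate of the expected count is at most
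\[
\ln2+H(\delta)+2t(\ee+2\epsilon d)-\CC\ln2\,\big[2(1-e^{-t})-r(1-e^{-t})^2\big]\,.
\]
Proposition~\ref{p:bsz} gives $\ln2+y\ee-\CC(1-e^{-y})\ln2=O(e^{-\Omega(k)})$. Up to errors of this order, the choices $t=y/2$ and $t=y$ give the rates
\[
H(\delta)-(1-r)\tfrac\gamma2\ln2\qquad\text{and}\qquad H(\delta)-\ln2+O(r)\,.
\]
For $k^{-5}/2\le\delta\le k^{-1/2}$ the first is $-\Omega(k^{-4})$, since $H(\delta)=O(\delta\ln k)$ and $1-r\asymp\min\{k\delta,1\}$. For $k^{-1/2}\le\delta\le1/20$ it is $-\Omega(1)$, since $H(\delta)<0.2$ and $r=o_k(1)$. For $1/20\le\delta\le(1-k^{-5})/2$ we have $r=e^{-\Omega(k)}$, and the second rate is $-\Omega(k^{-10})$.
\end{proof}

\subsection{Posterior fixed points}\label{ss:posterior}
Let $\pi$ be the law of a random probability measure $\mu$ on types. Call $\pi$ \textbf{balanced} if its mean is $\bar\nu$. In that case a $\pi$-observation of a type $\tau$ is a sample from $\mu(\tau)\pi(d\mu)/\bar\nu(\tau)$.

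In the \textbf{star experiment}, sample $\theta\sim\dot\nu$, and put each of the $d$ half-edges in a set $S$ independently with probability $1-\epsilon$. To each half-edge in $S$ attach a clause, sampled from $\hat\nu$ given the type of that half-edge. We observe $S$, the literals, and independent $\pi$-observations of the other $k-1$ types of each clause. Let $\ST_\epsilon\pi$ be the joint law of $S$ and the posterior law $\mu$ of $\theta$. Let $\TT_\epsilon\pi$ be the law of the posterior of $\tau_1$ when the first half-edge is left out of $S$.

Both maps are jointly continuous in $\epsilon\in[0,1)$ and $\pi$, since the posterior is a ratio of polynomials in the observations, weighted by its denominator. For a law $\Pi$ of pairs $(S,\mu)$ put
\[
\mathsf Q(\Pi)=\int\mu(\sgn h_v)^2\,d\Pi\,,\qquad\mathsf h(\Pi)=\int H(\mu)\,d\Pi\,.
\]

\begin{lem}\label{l:classify}
Let $0\le\epsilon<1$, and let $\pi=\TT_\epsilon\pi$ be balanced. If $\mathsf Q(\ST_\epsilon\pi)\le2k^{-5}$, then $\pi=\delta_{\bar\nu}$. If $\mathsf Q(\ST_\epsilon\pi)\ge1-2k^{-5}$, then $\mathsf h(\ST_\epsilon\pi)$ is bounded by a function of $(k,d,\epsilon)$ which tends to zero with $\epsilon$.
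\end{lem}

\begin{proof}
Iterating the equation shows that $\pi$ is the posterior law of the root type $(s,u)$ on a tree of depth $R$, where we observe the deletions, the literals, and $\pi$-observations of the types at depth $R$. By Lemma~\ref{l:extinct}, the laws of these data given $(s,u)$ and given $(s,u')$ have vanishing total variation distance as $R\to\infty$. Hence $\mu(s,u)/\bar\nu(s,u)$ does not depend on $u$, for $\pi$-almost every $\mu$. So a $\pi$-observation is the output of a channel $K$ with input $s$.

The posterior is a sufficient statistic, so $K$ is equivalent to $\TT K$ with each clause erased with probability $\epsilon$. In particular $K\preceq\TT K$, and also $\TT K\preceq K$ if $\epsilon=0$.

Condition the star experiment on $u_1=0$, which changes it by $O(w)$ in total variation. Then $\sgn h_v=s_1$ has law $\dq$, and the data from the first clause are independent of the rest. For $|\xi|\le1$, the quantity $\E[\E(\xi|Y)^2]=\sup_{|g|\le1}\E[2\xi g(Y)-g(Y)^2]$ is Lipschitz in total variation. Therefore $\mathsf Q(\ST_\epsilon\pi)=\mathsf q(K)+O(w)$.

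The first claim now follows from Proposition~\ref{p:channel}(a). Under the second hypothesis with $\epsilon=0$, Proposition~\ref{p:channel}(b) shows that the observations determine the upward warnings, hence $\theta$. Thus $\mathsf h(\ST_0\pi)=0$. The claim for small $\epsilon$ follows by compactness and continuity.
\end{proof}

We return to the planted model. Let $T$ be uniform on $\{0,\dots,\lfloor\ln N\rfloor\}$. Let $\OO$ consist of $G$ together with $T$ independent uniform variables and their states. We use the \textbf{pinning lemma} \cite{Mon,CKPZ}: for fixed $r$, the joint law given $\OO$ of the states of $r$ uniform variables is within expected total variation distance $o(1)$ of the product of its marginals. (If $H_t$ is the conditional entropy of one more state after $t$ are revealed, the expected relative entropy is $\sum_{j<r}\E(H_T-H_{T+j})$. This telescopes to $O(r^2d/\ln N)$.)

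Let $\mu_v$ and $\mu_e$ be the laws of $\theta_v$ and $\tau_e$ given $\OO$, and let $S_v$ be the set of used half-edges at $v$. Let $\Pi_N$ be the empirical law of the pairs $(S_v,\mu_v)$. Let $\pi_N$ be the empirical law of $\mu_e$ over the unused half-edges, and let $f$ be their number.

Fix types $\tau_1,\dots,\tau_r$. Let $e_j$ be a uniform unused half-edge of type $\tau_j$, and let $v$ be a uniform variable. Whp $f$ has order $N$, and $(1+o(1))f\bar\nu(\tau)$ unused half-edges have type $\tau$. So the pinning lemma gives
\beq\label{e:factor}
\P^*\big(e_1,\dots,e_r,v,\theta_v\,\big|\,\OO\big)\approx\f{\mu_v(\theta_v)}N\prod_{j\le r}\f{\mu_{e_j}(\tau_j)}{f\bar\nu(\tau_j)}\,,
\eeq
where the expected $\ell^1$ distance between the two sides is $o(1)$.

\begin{ppn}\label{p:cavity}
Let $(\Pi,\pi)$ be a subsequential limit in law of $(\Pi_N,\pi_N)$. Almost surely $\pi$ is balanced, $\Pi=\ST_\epsilon\pi$, $\pi=\TT_\epsilon\pi$, and $\mathsf Q(\Pi)\notin(2k^{-5},1-2k^{-5})$.
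\end{ppn}

\begin{proof}
The mean of $\pi_N$ is the conditional expectation of the empirical law of the unused types. Hence $\pi$ is balanced.\smallskip

\noindent\emph{Adding a variable.} Sample $(\theta^-,G^-)$ from the planted model on $N-1$ variables. Independently sample $\theta_N$, $S$, and clauses $(a_i)_{i\in S}$ as in the star experiment, with the new variable in a uniform slot of each $a_i$. Attach the other slots $g$ of these clauses to uniform unused half-edges of the required types. Whp the probability of the outcome, divided by $\P^*(\theta^-,G^-)\dot\nu(\theta_N)$, equals
\[
(1+o(1))\,\epsilon^{d-|S|}\prod_{i\in S}\f{(1-\epsilon)\hat\nu(a_i)}{k\bar\nu(\tau_i)}\prod_g\f1{\epsilon Nd\bar\nu(\tau_g)}\,.
\]
Formula \eqref{e:density} gives the same expression for $\P^*$. Indeed, the Poisson factors contribute $(1+o(1))\bar m^{|S|}$. In $\prod_\tau(n_\tau-m_\tau)!/n_\tau!$, each new half-edge contributes $1/(Nd\bar\nu(\tau))$ through $n_\tau!$, and each gain or loss of an unused half-edge contributes $(\epsilon Nd\bar\nu(\tau))^{\pm1}$, up to factors $1+o(1)$. So the construction is within $o(1)$ of $\P^*$ in total variation. We may also couple the revealed variables in the two systems to agree whp.

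Now apply \eqref{e:factor} in the smaller system, to the half-edges attached to the slots $g$. Joint laws which are close in $\ell^1$ have posteriors which are close in mean. We draw two conclusions. First, the state of a uniform old variable is asymptotically independent of the new data given $\OO^-$, so $\Pi_N-\Pi_{N-1}\to0$ weakly in probability. Second, given $\OO^-$, the pair $(S_N,\mu_N)$ asymptotically has law $\ST_\epsilon\pi_{N-1}$. (For a $\pi$ which is not exactly balanced, the same formulas define a finite measure.) By exchangeability of the variables, for continuous test functions $\Psi$ and $\psi$,
\[
\E\big[\Psi(\Pi_N)\,\Pi_N(\psi)\big]=\E\big[\Psi(\Pi_N)\,\psi(S_N,\mu_N)\big]=\E\big[\Psi(\Pi_N)\,(\ST_\epsilon\pi_N)(\psi)\big]+o(1)\,.
\]
The law $\pi_N$ is read off continuously from $\Pi_N$, by taking the marginals at the half-edges outside $S$. It follows that $\Pi=\ST_\epsilon\pi$ almost surely, and taking these marginals gives $\pi=\TT_\epsilon\pi$.\smallskip

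\noindent\emph{The overlap.} Sample $\theta'$ from the posterior, independently of $\theta$ given $\OO$. By the pinning lemma with $r=2$, the average $N^{-1}\sum_v\sgn h_v\sgn h_v'$ equals $\mathsf Q(\Pi_N)+o(1)$ whp. The pair $(\theta',G)$ also has law $\P^*$. So whp $\sigma'=\sigma(\theta',G)$ satisfies Lemma~\ref{l:planted}(b), and both states have only $Ne^{-\Omega(k)}$ free variables. The last assertion follows from Lemma~\ref{l:planted}(c).
\end{proof}

\subsection{Proof of exactness}\label{ss:proofa}

\begin{proof}[Proof of Theorem~\ref{t:main}\textup{(a)}]
Let $\Psi_j$ be the conditional expectation of $\min\HH_{\GG_N}$ given the first $j$ clauses, viewed as a function of those clauses. Changing one clause takes at most $k$ transpositions of the matching, so $|\Psi_{j+1}-\Psi_j|\le k+1$. By Azuma's inequality, $\emin(\GG_N)$ is exponentially concentrated. Since $\einf\ge\ee$, it suffices to rule out that $\E\emin(\GG_N)\ge\ee+2\delta$ along a subsequence, for some $\delta>0$.

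Suppose this happens. Along the subsequence we then have $\P(\emin(\GG_N)\le\ee+\delta)\le e^{-3c_1N}$, with $c_1=c_1(k,d,\delta)>0$. Choose $\epsilon$ so small that $2\epsilon d\le\delta$, and that the entropy bound in Lemma~\ref{l:classify} is less than $c_1/2$.\smallskip

\noindent\emph{The posterior has positive entropy.} Let $\mathcal A$ be the set of $G$ with $m\ge(1-2\epsilon)\alpha N$ and $\min\HH_G\le N(\ee+\epsilon d)$. Then $\P_0(\mathcal A)\le e^{-3c_1N}$, while $\P^*(G\in\mathcal A)\to1$. Hence $\P^*(G)\ge e^{2c_1N}\P_0(G)$ whp under $\P^*$. By Lemma~\ref{l:planted}(a), $\P^*(\theta\,|\,G)\le e^{-2c_1N}$ whp. The revealed states take only $e^{o(N)}$ values, so $-\ln\P^*(\theta\,|\,\OO)\ge c_1N$ whp.

This last quantity is nonnegative, and its conditional mean given $\OO$ is at most $N\mathsf h(\Pi_N)$, by subadditivity of entropy. Therefore $\mathsf h(\Pi_N)\ge c_1/2$ whp. Proposition~\ref{p:cavity} and Lemma~\ref{l:classify} now force $\pi_N\to\delta_{\bar\nu}$ in probability.\smallskip

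\noindent\emph{Each planted clause looks uniform.} The literals are uniform under $\hat\nu$. So by \eqref{e:factor}, the law of the $(m+1)$-th planted clause given $G$ is within expected total variation distance $o(1)$ of a uniform clause on the unused half-edges.

Let $G_j$ consist of the first $j$ planted clauses, and let $m_0=\lceil(1-2\epsilon)\alpha N\rceil$. We claim the same statement for clause $j+1$ given $G_j$, uniformly in $j<m_0$. The planted clauses are exchangeable, so $G_j$ may be taken to be a uniform $j$-subset of $G$, and clause $j+1$ may be replaced by clause $m+1$. It remains to compare uniform clauses on the unused sets at times $m$ and $j$. Given $\theta$ and $G_j$, the first set is a uniform subset of the second, subject to its type counts. Whp the types have proportions $\bar\nu+o(1)$ in both sets. The two uniform clauses are therefore within $o(1)$ in total variation, which proves the claim.

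Under $\P_0$ the sequence $\Psi_j$ is a martingale with bounded increments. The claim thus gives $\E^*[\Psi_{j+1}(G_{j+1})-\Psi_j(G_j)]=o(1)$, uniformly in $j<m_0$. Summing over $j$ and using Lemma~\ref{l:planted}(b),
\[
\E\emin(\GG_N)=\f{\E^*\Psi_{m_0}(G_{m_0})}N+o(1)\le\ee+\epsilon d+2\epsilon\alpha+o(1)\le\ee+\delta+o(1)\,.
\]
This is a contradiction.
\end{proof}

\section{Gardner threshold and 2RSB bounds}\label{s:beyond}

In \S\ref{ss:half} and \S\ref{ss:erase} we evaluate Proposition~\ref{p:interp} on two trials, and deduce Theorem~\ref{t:main}(b). In both, $\Lambda>1$ and $(x,y)$ is the solution of \eqref{e:sp}. By \eqref{e:orders} we then have $y^2dw\asymp k$ and $y\Lambda=\tilde O(2^{-k/2})$. Proposition~\ref{p:gardner} is proved in \S\ref{ss:asymp}.

\subsection{Half-integer warnings}\label{ss:half}

\begin{ppn}\label{p:half}
If $\Lambda>1$, then $\einf-\eone\ge\Omega(x(1-1/\Lambda)^3)$.
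\end{ppn}

\begin{proof}
Let $f$ be a symmetric random element of $\{0,\pm\f12,\pm1\}$. An integer $f$ stands for the survey $\delta_f$. The value $\pm\f12$ stands for the survey with mass $e^{-z/2}$ at $0$ and the remaining mass at $\pm1$. Let $z\to\infty$ in Proposition~\ref{p:interp}. The averages turn into minima, in which an input $\pm\f12$ can be changed from $\pm1$ to $0$ at cost $\f12$. In the limit, the output $u$ of a clause has size $\min_i|f_i|$ if its inputs have a common sign, and is zero otherwise. The same rule applied to $k$ inputs gives the penalty $\hph$. Then $\FG=\E e^{-y\hph}$ and $\WW=\E\eta^{\sum|u_i|-|\sum u_i|}$.

Let $t>0$ be at most a small constant, and $a=t/d$. Choose the law of $f$ so that
\[
\P(f\ge\tfrac12)^{k-1}=\rho^{k-1}+a\,,\qquad\P(f=1)^{k-1}=\rho^{k-1}-a/\eta\,.
\]
This is possible because $\P(f\ge\f12)-\rho=O(t/\kappa)=O(tx/\Lambda)\le x/2$. Put
\[
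\Theta=\f{da^2(\eta^{-1}-\eta)}{(k-1)\rho^{k-2}\,\hfz}\asymp\f{yxt^2}{\Lambda}\,.
\]

\noindent\emph{Clause term.} We have
\[
\FG=1-2(1-\eta)\Big[(\rho^{k-1}+a)^{k/(k-1)}+\eta(\rho^{k-1}-a/\eta)^{k/(k-1)}\Big]\,.
\]
The terms linear in $a$ cancel, and Taylor's formula gives $-(d-\alpha)\ln(\FG/\hfz)=\Theta(1+O(t))$.\smallskip

\noindent\emph{Variable term.} For functions on $\f12\mathbb Z$ let $\mathcal Sg(h)=g(h+\f12)+g(h-\f12)$. Put $b=\eta^{-1/2}+\eta^{1/2}$ and $\mathcal D=\mathcal S(b-\mathcal S)$. Compared with $a=0$, the measure $\eta^{|u|}\P(u)$ changes by $-2a$ at $0$, by $ab$ at $\pm\f12$, and by $-a$ at $\pm1$. This is $a$ times the kernel of $\mathcal D$. Hence, with $g(h)=\eta^{-|h|}$,
\[
\f{\WW}{\dfz}=\f1{Z_d}\sum_{j=0}^d\binom dj\Big(\f a\zeta\Big)^j\,\E\big[\mathcal D^jg(X_{d-j})\big]\,.
\]
The function $(\mathcal S-b)g$ equals $(\eta^{-1/2}-\eta^{1/2})\mathbf 1_0$. So $\mathcal Dg$ vanishes on $\mathbb Z$, and the term $j=1$ is zero. On $\mathbb Z$ we have $\mathcal D^2g=-(\eta^{-1}-\eta)(2\cdot\mathbf 1_0+\mathbf 1_1+\mathbf 1_{-1})$. Also $\zeta Z_d=\hfz Z_n$, by conditioning on $X_n$ and using \eqref{e:sp}. By \eqref{e:Lambda}, the term $j=2$ is therefore exactly $-\Theta\Lambda$.

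For $j\ge3$ the $\ell^1$ norm of $\mathcal D^jg$ is $O(9^jy)$, and $\max_m\P(X_{d-j}=m)\le p_0(1-\omega)^{-j}$. These terms sum to $O(yxt^3)$.\smallskip

Altogether $-y\,\einf\le F-\Omega(yxt^2(1-1/\Lambda))+O(yxt^3)$. Take $t$ to be a small constant times $1-1/\Lambda$.
\end{proof}

\subsection{Erased warnings}\label{ss:erase}

\begin{ppn}\label{p:erase}
If $\Lambda$ exceeds a sufficiently large absolute constant, then $\einf-\eone\ge\Omega(x\Lambda^2)$.
\end{ppn}

\begin{proof}
With probability $1-\epsilon$ take the survey $\delta_s$ with $s\sim\dq$. With probability $\epsilon$ take the survey $\dq$ itself, and call the input erased. Let $\epsilon_1=1-(1-\epsilon)^{k-1}$ and $\varsigma^2=dw\epsilon_1$. We assume $\varsigma\le\Lambda$ and $y\le z\le1$. Then $y\varsigma\le1$ and $\epsilon\asymp x\varsigma^2/\Lambda=\tilde O(2^{-k})$.

For one clause let $r_\pm=\langle\Ind{u=\pm1}\rangle$, and define $\lambda_\pm$ by $e^{-z\lambda_\pm}=1-(1-e^{-z})r_\pm$. Then $(1-z)r_\pm\le\lambda_\pm\le r_\pm$. Put $M_\epsilon=\E e^{-y\lambda_+}$, so that $M_0=1-w(1-e^{-y})/2$.\smallskip

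\noindent\emph{Clause term.} Let $\psi(r)=(1-(1-e^{-z})r)^{y/z}-1+(1-e^{-y})r$. Jensen's inequality and the lower bound on $\lambda_\pm$ give $0\le\psi(r)\le yzr$, and $\psi(0)=\psi(1)=0$. Conditioning on the number $j$ of erased inputs,
\[
M_\epsilon-M_0=\sum_{j=1}^{k-1}T_j\,,\qquad T_j=\binom{k-1}j\epsilon^j\big((1-\epsilon)\rho\big)^{k-1-j}\psi(\rho^j)\,,
\]
and so $0\le M_\epsilon-M_0\le yzw\epsilon_1$. In the same way, dropping the term with $k$ erasures,
\[
(d-\alpha)(\FG-\hfz)\ge d(1-\epsilon)(1-x)\sum_{j=1}^{k-1}\f{k-1}{k-j}\,T_j\ge d(1-\epsilon-x)(M_\epsilon-M_0)\,.
\]
Since $\FG/M_0\le1+O(\epsilon+x)$, it follows that
\beq\label{e:loss}
d\ln\f{M_\epsilon}{M_0}-(d-\alpha)\ln\f{\FG}{\hfz}\le O\big(yz\varsigma^2(\epsilon+x)\big)\,.
\eeq

\noindent\emph{Variable term.} Let $U_\pm$ be the sum of $\lambda_\pm$ over the $d$ clauses, and $U=U_+-U_-$. From $e^{-z\dph}\le e^{-z\ell_+}+e^{-z\ell_-}$ we get
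\beq\label{e:three}
\big\langle e^{-z\dph}\big\rangle^{y/z}\le\big(e^{-zU_+}+e^{-zU_-}\big)^{y/z}
\le e^{-yU_+}+e^{-yU_-}-\eta^{U_++U_-}\Big(e^{-y|U|/2}-\f yz\,e^{-z|U|/2}\Big)\,.
\eeq
The first two terms on the right have total mean $2M_\epsilon^d$. For the third, put $\vartheta=-y/2+i\phi$ and $V_\epsilon(\phi)=\f12\E|e^{\vartheta\lambda_+}-e^{\vartheta\lambda_-}|^2$. Then $V_\epsilon=O(w)$, and $\E[\eta^{\lambda_++\lambda_-}e^{i\phi(\lambda_+-\lambda_-)}]=M_\epsilon-V_\epsilon(\phi)$. By Fourier inversion,
\[
I_\epsilon:=\f{\E[\eta^{U_++U_-}e^{-y|U|/2}]}{M_\epsilon^d}=\int_{\mathbb R}\f{y/(2\pi)}{\phi^2+y^2/4}\Big(1-\f{V_\epsilon(\phi)}{M_\epsilon}\Big)^d\,d\phi\,.
\]
The integrand is positive. At $\epsilon=0$ we have the exact identity $\dfz=M_0^d(2-I_0)$, and $M_0-V_0(\phi)=\zeta(1-\omega(1-\cos\phi))$. Also $(\zeta/M_0)^d(dw)^{-1/2}\asymp p_0/Z_d\asymp x$. Fix a small constant $\phi_0$. The range $|\phi|\le\phi_0$ contributes $\Omega(x/y)$ to $I_0$, because $(dw)^{-1/2}\le y$. By periodicity, its complement contributes $O(yx)$.

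Given that some input of the clause is erased, $r_\pm\le1/2$ and $r_++r_-$ has mean $w$. So $(\lambda_+-\lambda_-)^2$ has conditional mean at most $w/2$, compared with $w$ when no input is erased. For $|\phi|\le\phi_0$ this gives
\[
(1-\epsilon_1)V_0(\phi)\le V_\epsilon(\phi)\le(1-\epsilon_1/4)V_0(\phi)\,,\qquad V_0(\phi)\asymp w|\vartheta|^2\ge wy^2/4\,.
\]
As $M_\epsilon\ge M_0$, the integrand gains a factor $1+\Omega(y^2\varsigma^2)$ on this range. Hence $I_\epsilon\ge I_0+\Omega(yx\varsigma^2)-O(yx)$.

For the last term of \eqref{e:three}, reweight each clause by $\eta^{\lambda_++\lambda_-}$. The normalizing constant, divided by $M_\epsilon^d$, is $(1-V_\epsilon(0)/M_\epsilon)^d\le(\zeta/M_0)^de^{O(y^2\varsigma^2)}$. Under the reweighted law, $U$ contains a binomial number of independent fair signs, with mean of order $dw$. So $U$ falls in any unit interval with probability $O((dw)^{-1/2})$, and the last term has mean $O(yx/z^2)M_\epsilon^d$.\smallskip

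\noindent\emph{Combined.} With \eqref{e:loss}, Proposition~\ref{p:interp} now gives
\[
\f{\einf-\eone}x\ge\Omega(\varsigma^2)-O\Big(\f1{z^2}+z\varsigma^2+\f{z\varsigma^4}{\Lambda}\Big)\,.
\]
Take $\varsigma=\Lambda/C^2$ and $z=C/\varsigma$, for a large constant $C$. If $\Lambda\ge C^4$, then $y\le z\le1/C$ and the error term is $O(\varsigma^2/C)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}\textup{(b)}]
Use Proposition~\ref{p:half} for bounded $\Lambda$ and Proposition~\ref{p:erase} for large $\Lambda$, and recall that $x\asymp d^{-1/2}$. The equivalences in the theorem, and the asymptotics of $\aG$, follow from Proposition~\ref{p:gardner}.
\end{proof}

\subsection{Asymptotics and monotonicity}\label{ss:asymp}

\begin{proof}[Proof of Proposition~\ref{p:gardner}]
For $d\le4^k$, Proposition~\ref{p:bsz} alone gives \eqref{e:orders}. If $\CC<k^2$, then $\Lambda=e^{-\Omega(k)}$. If $\CC\ge k^2$, then $\gamma=1+O(1/k)$, so $x\asymp d^{-1/2}$ and $\Lambda\asymp kd^{1/2}/2^k$. Thus $\Lambda<1$ for $d<4^k/k^3$. For $4^k/k^3\le d\le4^k$, that solution lies in the stated box, since $\CC y^2/2=\Gamma(1+O(y))$.

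To compare consecutive degrees we make $d$ a complex parameter. Use the coordinates $a=\ln(xd^{1/2})$, $b=\ln(\CC y^2/2)$, $l=\ln d$. Let them range over the complex domain in which $|a|<3\ln k$, $|b|<3k^{-2}$, and $l$ is within $3k^{-2}$ of $[\ln(4^k/k^3),\infty)$. With $\chi=1-\omega(1-\cos\phi)$ and $M_0=1-w(1-e^{-y})/2$, we have for integer $j$
\[
\P(X_j=m)=\int_{-\pi}^\pi\cos(m\phi)\chi^j\f{d\phi}{2\pi}\,,\qquad
Z_j=2\Big(\f{M_0}\zeta\Big)^j-\int_{-\pi}^\pi\f{(1-\eta^2)\chi^j}{1-2\eta\cos\phi+\eta^2}\f{d\phi}{2\pi}\,.
\]
The second formula comes from $\eta^{-|h|}=\eta^h+\eta^{-h}-\eta^{|h|}$. For $j\in\{d,d-1,d-2\}$ these formulas extend all our quantities holomorphically. Below, $\mathcal E$ stands for any holomorphic function which is $\tilde O(2^{-k/2})$ and is real at real points. By Cauchy's estimate its derivatives obey the same bound on a slightly smaller domain.

On the domain, $y$ and $d\omega$ have small argument, $y=\mathcal E$, $\omega=2^{2-k}(1+\mathcal E)$, and $|d\omega|\ge2^k/k^3$. Laplace's method gives $\P(X_j=m)=2^{k/2}(8\pi d)^{-1/2}(1+\mathcal E)$ for $m=0,1$. The integral in $Z_j$ is $O(1)$, because $|\chi^j|\le1$ and the kernel is $O(|y|/(|y|^2+\phi^2))$. Since $M_0/\zeta=1+\omega(\cosh(y/2)-1)$, we get $Z_j=2\cdot2^{ke^b/2}(1+\mathcal E)$. Finally $dwxy$ and $dw^2y^2$ are both $\mathcal E$, so $F=\ln2-\CC(1-e^{-y})\ln2+\mathcal E$. With $B=(1-e^b)\ln2$, these estimates give
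\[
F-y\,\partial_yF=B+\mathcal E\,,\quad
\ln\f{\P(X_n=0)}{Z_n}=\f{kB-\ln(32\pi d)}2+\mathcal E\,,\quad
\ln\Lambda=\f12\ln\f{2dk^2}{\pi4^k}+\f{kB}2+\mathcal E\,.
\]
So \eqref{e:sp} is equivalent to a system of the form $a=-\f12\ln(32\pi)+\mathcal E$, $b=\mathcal E$. For each real $l$, the right sides define a contraction of the box $|a|\le\ln k$, $|b|\le k^{-2}$. It has a unique fixed point, whose derivative in $l$ is $\tilde O(2^{-k/2})$. Along this solution $\Lambda$ has the stated asymptotics, and the derivative of $\ln\Lambda$ in $l$ is $\f12+\tilde O(2^{-k/2})>0$.
\end{proof}

\end{document}
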